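\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A Sign Argument for Multiplicative Data Augmentation in Portfolio Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice of training noise for a portfolio learned from a single price history. A theorem of Ziyin, Minami and Imajo states that, under geometric Brownian motion, optimally tuned multiplicative noise yields a strictly higher mean-variance utility than additive noise or no noise. We give a proof of a few lines that evaluates none of the three utilities. Training produces only portfolios whose signs agree with the observed returns, and multiplicative noise selects the unique best such portfolio. Neither baseline can produce it once the history contains both a gain and a loss.
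\end{abstract}

\section{Introduction}
A market supplies only one price history, so a flexible model trained on that history sees no risk in it. Injecting noise restores the risk, and one must then decide which noise to inject. \citet{zmi} posed this question in terms of utility theory. Their main result (Theorem~1 of that paper) ranks multiplicative noise strictly above both additive Gaussian noise and training without augmentation.

The existing proof is a calculation. It derives a formula for each of the three expected utilities, compares one pair by the Cauchy--Schwarz inequality and its equality case, and compares the other pair by cases on the risk aversion. The goal of this work is to avoid the calculation by comparing the portfolios themselves. Our contributions are (1) a single argument for both strict inequalities, which needs only the maximum of a parabola on a half-line, and (2) a comparison on individual training histories, obtained by the same argument. \textbf{Organization}: Section~2 reviews earlier work; Section~3 recalls the utility function; Section~4 defines the three strategies and states the theorem; Section~5 discusses its limits. The whole proof is in Section~\ref{app:proof}.

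\section{Related Works}
\textbf{The existing proof}. The model and the theorem are due to \citet{zmi}, and we know of no proof other than theirs. Their Appendix~C.5 already finds the portfolio in Eq.~\eqref{eq:mult} below, by optimizing the noise one period at a time, and uses it to compute a utility. What we add is that this portfolio is the unique optimum of a set containing both baselines. This observation replaces the utility computations in their Appendices~C.3--C.5 and all of Appendix~C.6. It also closes a gap. Their comparison with no augmentation splits at $\lambda=r/\sigma^2$, but its two chains of inequalities require $\lambda>2r/\sigma^2$ and $\lambda\le r/(2\sigma^2)$, respectively.

\textbf{Noise and shrinkage}. The view of training noise as a regularizer is classical \citep{bishop}. \citet{kz} rank estimated portfolios by true utility averaged over the training sample, and they optimize a scaling factor under this criterion. Choosing a separate shrinkage factor for each coordinate, with knowledge of the true parameters, is the oracle benchmark of \citet{dj}. In that language, additive noise provides one factor and multiplicative noise provides one per period. We borrow this point of view, but no result of these papers is needed.

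\section{Background: Mean-Variance Utility}
An investor holds a fraction $x$ of her wealth in a stock and the rest in cash. If the return of the stock has mean $r$ and variance $\sigma^2>0$, then her utility at risk aversion $\lambda>0$ is \citep{markowitz}
\begin{equation}\label{eq:u}
 u(x)=rx-\frac{\lambda\sigma^2}{2}x^2 .
\end{equation}
This is a concave parabola. Its vertex $m=r/(\lambda\sigma^2)$ is the discrete-time counterpart of the portfolio of \citet{merton}.

\section{Portfolio Construction under a Sign Constraint}
We use the definitions and normalization of Appendices~C.3--C.5 of \citet{zmi}.

\subsection{Model of Stock Prices and Training}
The training history is a discrete geometric Brownian motion,
\[
 S_1>0,\qquad S_{t+1}=(1+r_t)S_t,\qquad r_1,\dots,r_T\ \text{i.i.d.}\ \mathcal N(r,\sigma^2),
\]
with $r>0$, $\sigma\neq0$ and $T\ge2$. We discard the null event on which some $r_t$ or $S_t$ vanishes. A \emph{strategy} maps the history to a portfolio $\pi=(\pi_1,\dots,\pi_T)$. The portfolio is tested on an independent history, where its utility is
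\begin{equation}\label{eq:U}
 U(\pi)=\frac1T\sum_{t=1}^T u(\pi_t).
\end{equation}
The \emph{true utility} of the strategy is the average $\E[U(\pi)]$ over training histories.

Augmentation replaces $r_t$ by a noisy return with mean $r_t$ and variance $v_t$. Training then maximizes $\sum_t(r_t\pi_t-\lambda v_t\pi_t^2/2)$, so for $v_t>0$ it gives
\begin{equation}\label{eq:trained}
 \pi_t=\frac{r_t}{\lambda v_t}.
\end{equation}
As in the original paper, $v_t=\infty$ is allowed and gives $\pi_t=0$.

\subsection{No Data Augmentation}
Without noise the training objective is linear. It is maximized under the limit $|\pi_t|\le1$, which gives
\begin{equation}\label{eq:no}
 \pi^{\text{no-aug}}_t=\operatorname{sgn}(r_t).
\end{equation}
We denote the true utility by $U_{\text{no-aug}}$.

\subsection{Additive Gaussian Noise}
Adding independent $\mathcal N(0,\rho^2)$ noise to the two prices in the numerator of $r_t=(S_{t+1}-S_t)/S_t$ gives $v_t=2\rho^2/S_t^2$. Thus
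\begin{equation}\label{eq:add}
 \pi^{\rm add}_t=c\,r_tS_t^2,\qquad c=\frac1{2\lambda\rho^2}\in[0,\infty).
\end{equation}
For each history, the strength $\rho\in(0,\infty]$ is chosen to maximize $U$. A maximizer exists because $U$ is a strictly concave quadratic in $c$; its value plays no role in the proof. We denote the true utility by $U_{\rm add}$.

\subsection{Multiplicative Gaussian Noise}
The general multiplicative strategy has a separate strength for each period: $v_t=2\gamma_t^2/S_t^2$, with $\gamma_1,\dots,\gamma_T\in(0,\infty]$ chosen for each history to maximize $U$.\footnote{\citet{zmi} introduce $2\gamma_t^2=\rho_t^2+\rho_{t+1}^2$ and define $U_{\rm mult}$ by optimizing each $\gamma_t$ freely. We keep this definition. Such strengths are realized by perturbing each pair $(S_t,S_{t+1})$ separately; they need not come from a single sequence $(\rho_t)$.} We denote its portfolio by $\pi^{\rm mult}$ and its true utility by $U_{\rm mult}$. The next proposition characterizes this portfolio (proof in Section~\ref{app:proof}).

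\begin{proposition}\label{prop:mult}
{\rm (Portfolio of the multiplicative noise strategy.)} For each history, $\pi^{\rm mult}$ is the unique maximizer of $U$ on
\[
 C=\{\pi\in\mathbb R^T:\ \pi_tr_t\ge0\text{ for all }t\},
\]
and it is given by
\begin{equation}\label{eq:mult}
 \pi^{\rm mult}_t=m\,\ind\{r_t>0\}.
\end{equation}
\end{proposition}

In words, this strategy invests in the periods that showed a gain and holds cash in the others. A baseline must take a position in every period or in none. This difference gives the main theorem (proof in Section~\ref{app:proof}).

\begin{theorem}\label{thm:main}
We have $U_{\rm mult}>U_{\rm add}$ and $U_{\rm mult}>U_{\textup{no-aug}}$. Moreover, with probability $1$,
\begin{equation}\label{eq:path}
 U(\pi^{\rm mult})\ge\max\big\{U(\pi^{\rm add}),\,U(\pi^{\textup{no-aug}})\big\},
\end{equation}
and the inequality is strict whenever the returns $r_1,\dots,r_T$ take both signs.
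\end{theorem}

\begin{remark}
(Relation to the original statement.) The first sentence is Theorem~1 of \citet{zmi}, whose statement lists only the hypothesis $\sigma\ne0$. Positive drift is an assumption of their model (see the last remark of their Appendix~C.5), and $T\ge2$ is implicit. Indeed, $U_{\rm mult}=U_{\rm add}$ if $r=0$, when both strategies hold cash, or if $T=1$, when the two noise families coincide. Their qualifier ``with probability $1$'' holds automatically, since true utilities are not random. It cannot be read as almost sure strictness in Eq.~\eqref{eq:path}, because $\pi^{\rm mult}=\pi^{\rm add}=0$ when all returns are negative.
\end{remark}

\subsection{General Framework}
The proof applies to several variants of the problem. For $r<0$, the two half-lines in it exchange roles, and $\pi_t^{\rm mult}=m\ind\{r_t<0\}$. The original paper treats the limit $|\pi_t|\le1$ as inactive when noise is present; to enforce it, replace $C$ by $C\cap[-1,1]^T$ and $m$ by $\min\{m,1\}$. The Gaussian law may be replaced by any atomless law with positive mean and finite variance that gives positive probability to negative returns. Finally, the baseline may be any strategy with values in $C$ whose positions are all zero or all nonzero. This includes the naive multiplicative noise $\rho_t=\rho_0S_t$ of their Appendix~C.7.

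\section{Outlook}
We have shown that the ranking of the three strategies follows from the signs of the trained positions. Centered noise can rescale a position but cannot reverse it. When an observed return points against the drift, the best that noise can do is to cancel that position.

The limitations are those of the original theorem. The noise strengths are tuned with knowledge of $r$ and $\sigma$, and they are infinite in periods with a loss. The theorem therefore does not rank practical schemes, such as noise of variance proportional to $|r_t|$, against additive noise. That comparison would need more than signs.

\appendix
\section{Proofs and Additional Theory}

\subsection{Proof of Proposition~\ref{prop:mult} and Theorem~\ref{thm:main}}\label{app:proof}

\textit{Proof of Proposition~\ref{prop:mult}.} As $\gamma_t$ ranges over $(0,\infty]$, so does $v_t$. By Eq.~\eqref{eq:trained}, the portfolios available to the multiplicative strategy are therefore exactly those in $C$. The concave parabola $u$ has its vertex at $m>0$, so its unique maximizer on $[0,\infty)$ is $m$, and its unique maximizer on $(-\infty,0]$ is $0$. Applying this to each term of Eq.~\eqref{eq:U} proves the claim. $\square$

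\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}.} By Eqs.~\eqref{eq:no} and \eqref{eq:add}, both baselines lie in $C$, which gives Eq.~\eqref{eq:path}. The entries of each baseline are all zero or all nonzero. If the returns take both signs, then $\pi^{\rm mult}$ has both a zero and a nonzero entry. It then differs from both baselines, and uniqueness makes Eq.~\eqref{eq:path} strict. This event has positive probability because $T\ge2$ and $\sigma\ne0$. Taking expectations\footnote{All three are finite: $0\le U(\pi^{\rm add})\le U(\pi^{\rm mult})\le u(m)$, and $U(\pi^{\text{no-aug}})$ takes finitely many values.} gives $U_{\rm mult}>U_{\rm add}$ and $U_{\rm mult}>U_{\text{no-aug}}$. $\square$

\subsection{Comparison with the Published Formulas}
Nothing in this section is used in the proof above. It relates our three utilities to the formulas in Propositions~1--3 of \citet{zmi}. Take $\sigma>0$, let $\Phi$ be the standard normal distribution function, and put $p=\PP(r_t>0)=\Phi(r/\sigma)$. Eqs.~\eqref{eq:no} and \eqref{eq:mult} give
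\[
 U_{\text{no-aug}}=(2p-1)r-\frac{\lambda\sigma^2}{2},\qquad
 U_{\rm mult}=p\,u(m)=\frac{r^2p}{2\lambda\sigma^2},
\]
as published. Maximizing over $c\ge0$ in Eq.~\eqref{eq:add} gives
\[
 U_{\rm add}=\frac{u(m)}{T}\,\E\left[\frac{(\sum_tr_tS_t^2)^2}{\sum_t(r_tS_t^2)^2}\,\ind_A\right],
 \qquad A=\Big\{\sum_tr_tS_t^2>0\Big\}.
\]
The published formula has $r_tS_t$ in place of $r_tS_t^2$ in the ratio. This appears to be a misprint, since the derivation preceding it uses $r_tS_t^2$. For completeness, we check that the misprinted expression is also smaller than $U_{\rm mult}$, even though Gaussian returns allow negative prices.

\begin{proposition}
{\rm (The expression as printed.)} Let $d_t=r_tS_t$, $D=\sum_td_t$ and $Q=D^2/\sum_td_t^2$. Then $\E[Q\ind_A]<Tp$.
\end{proposition}

\noindent\textit{Proof.} Sum the inequality $2r_tS_t^2\le S_{t+1}^2-S_t^2$, first over $t\le T$ and then over $t<T$. On $A$, this gives $S_{T+1}^2>S_1^2$ and $(1+2r_T)S_T^2>S_1^2$. Hence, on $A$, the sum $D=S_{T+1}-S_1$ has the sign of $S_{T+1}$, and $r_T>-1/2$. With $y_t=Dd_t/\sum_sd_s^2$, we have $Q=\sum_t(2y_t-y_t^2)\le\sum_t\ind\{y_t>0\}$. Therefore
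\[
 \E[Q\ind_A]\le\sum_t\PP(B_t),\qquad B_t=\{r_T>-\tfrac12,\ d_tS_{T+1}>0\}.
\]
Since $d_tS_{T+1}=S_t^2\,r_t\prod_{s=t}^T(1+r_s)$, we have $\PP(B_T)=p$. For $t<T$, condition on all returns except $r_t$. The condition $d_tS_{T+1}>0$ then prescribes the sign of $r_t(1+r_t)$. Put $a=r/\sigma$ and $h=1/(2\sigma)$. The positive sign has probability $\Phi(a)+\Phi(-a-2h)>1/2$, so
\[
 \PP(B_t)\le\Phi(a+h)\,[\Phi(a)+\Phi(-a-2h)]<\Phi(a)\,[\Phi(a+h)+\Phi(-a-h)]=p .
\]
The strict inequality compares $\Phi(z+h)/\Phi(z)$ at $z=a$ and at $z=-a-2h$. This ratio is strictly decreasing in $z$, because $(\log\Phi)'(z)=1/\int_0^\infty e^{zs-s^2/2}\,ds$ is strictly decreasing. Summing over $t$ and using $T\ge2$ proves the claim. $\square$

\end{document}
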